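\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\UU}{\mathcal U}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathcal T}
\newcommand{\s}{\mathcal S}
\newcommand{\olQ}{\overline Q}
\newcommand{\olom}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\osc}{osc}

\title{Global solutions and optimal control of the current-driven thermistor problem:\\ a sharp criterion for monotone doubling resistivities}
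\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the thermistor system on a bounded Lipschitz domain in $\R^n$, $n\ge3$, with bounded measurable elliptic material tensors. The conductor is grounded on an Ahlfors regular part of its boundary, and the normal current is prescribed on the rest. Suppose that the heat conductivity lies between two positive constants, and that the resistivity $\rho$ is doubling and nondecreasing up to a constant factor. We prove that all currents that are bounded in time with values in some $L^p$, $p>n-1$, produce global solutions if and only if
\[
\int_1^\infty\frac{\mathrm ds}{s\,(1+\rho(s)/s)^\ell}=\infty\qquad\text{for every }\ell\ge1 .
\]
Thus a linear resistivity never causes blow-up, whereas $s\log^b(e+s)$ does so for every $b>0$ and suitable currents. For arbitrary positive $C^1$ conductivities we also obtain optimal controls under pointwise state constraints and, under a linearized Slater condition, a qualified optimality system. The $W^{1,q}$ isomorphism hypothesis and the gradient penalty used by Meinlschmidt, Meyer and Rehberg are not needed.
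\end{abstract}

\noindent\textbf{Key words.} Thermistor problem, global existence, blow-up, optimal control, state constraints

\noindent\textbf{AMS subject classifications.} 35K59, 35B44, 49J20, 49K20

\section{Introduction}

The subject of this paper is the control problem
\begin{equation}\tag{P}\label{P}
\left.\begin{aligned}
\min\quad&\frac12\|\theta(T)-\theta_d\|_{L^2(E)}^2+\frac\beta2\int_{\Sigma_N}(\partial_tu)^2+|u|^p\dd\omega\dd t\\
\text{s.t.}\quad&\eqref{heat}\text{--}\eqref{potbc},\qquad\theta\le\theta_{\max}\text{ in }Q,\qquad0\le u\le u_{\max}\text{ on }\Sigma_N
\end{aligned}\quad\right\}
\end{equation}
and, above all, the global solvability of its state system
\begin{align}
\partial_t\theta-\dive(\eta(\theta)\kappa\nabla\theta)&=\sigma(\theta)\eps\nabla\varphi\cdot\nabla\varphi&&\text{in }Q=\Omega\times(0,T),\label{heat}\\
\nu\cdot\eta(\theta)\kappa\nabla\theta+\alpha\theta&=\alpha\theta_l&&\text{on }\Sigma=\partial\Omega\times(0,T),\\
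\theta(0)&=\theta_0&&\text{in }\Omega,\\
-\dive(\sigma(\theta)\eps\nabla\varphi)&=0&&\text{in }Q,\\
\nu\cdot\sigma(\theta)\eps\nabla\varphi=u\text{ on }\Sigma_N,\qquad\varphi&=0&&\text{on }\Sigma_D.\label{potbc}
\end{align}
A conductor $\Omega\subset\R^n$, $n\ge3$, with temperature $\theta$ and potential $\varphi$ is grounded on $\Gamma_D\subset\partial\Omega$. The current $u$ enters through $\Gamma_N=\partial\Omega\setminus\Gamma_D$, and $\Sigma_D$, $\Sigma_N$ are the corresponding parts of $\Sigma$. The tensors $\kappa$ and $\eps$ describe the material, the scalar factors $\eta$ and $\sigma$ describe its dependence on temperature, and $\rho=1/\sigma$ is the resistivity. The precise hypotheses are listed in \S\ref{s:not}.

Meinlschmidt, Meyer and Rehberg \cite{MMR} studied this problem for $n=3$. They assume that the two divergence-form operators are isomorphisms from $W^{1,q}$ onto $W^{-1,q}$ for some $q>3$, which restricts the geometry and the admissible discontinuities of $\kappa$ and $\eps$; see \cite{ERS}. They obtain a unique local solution and show that the \emph{global} controls, those whose solution reaches time $T$, form an open set containing $0$. Whether large controls are global is not decided there. To obtain a minimizer, they add a penalty on $\nabla\theta$ in $L^s(0,T;L^q)$ to the objective.

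Our main result, Theorem~\ref{t:main}, determines when all controls are global. Let $\eta$ lie between positive constants, and let $\rho$ be doubling and nondecreasing up to a factor. Then all controls in $L^\infty(0,T;W_D^{-1,q})$, for all $q>n$, are global if and only if
\begin{equation}\label{crit}
I_\ell:=\int_1^\infty\frac{\mathrm ds}{s\,\lambda(s)^\ell}=\infty\quad\text{for all }\ell\ge1,\qquad\text{where }\lambda(s):=1+\frac{\rho(s)}s .
\end{equation}
The criterion does not involve the dimension, the domain or the tensors. It includes the linear law of metals. It is strictly stronger than Osgood's condition $\int^\infty\sigma=\infty$, which excludes blow-up for a wire carrying a prescribed current.

We also treat \eqref{P} without the isomorphism hypothesis and without the gradient penalty (Theorems~\ref{t:exist} and~\ref{t:kkt}). For this, $\sigma$ and $\eta$ need only be positive and locally Lipschitz. The optimality system requires them to be $C^1$, and it requires a Slater condition, which can be dropped for global minimizers and almost every upward shift of $\theta_{\max}$. In one respect our setting is narrower than that of \cite{MMR}: our controls are bounded in time, while the local theorem there allows high integrability in time. All controls that occur in \eqref{P} are covered.

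We now compare with earlier work. Weak solutions and examples of blow-up are found in Antontsev and Chipot \cite{AC}. If $\sigma$ is bounded above and below, global H\"older continuous solutions go back to Yuan and Liu \cite{YL} and Yin \cite{Yin}; see also \cite{ALM} for a current source. For a prescribed \emph{voltage}, the closest result is that of Li and Yang \cite{LY}. They prove global well-posedness for $n=2,3$ and $\rho(s)\asymp1+s^a$ with any $a>0$. Xu \cite{Xu} considers oscillating conductivities. With a prescribed voltage the maximum principle bounds $\varphi$ in advance. With a prescribed current no such bound is available, and the analogue of the theorem of Li and Yang is false for every $a>1$ by Theorem~\ref{t:main}. The planar control problem was treated in \cite{HMRR}.

Several of our tools come from these and related papers. Absorbing the Joule heat into the dissipation by means of the potential equation is a known device; see \cite{Xu}. The route from a bounded potential through a BMO bound to continuity is due to Li and Yang. Morrey spaces are used for rough parabolic problems in \cite{Yin,Gr}, and for smooth dependence on data by Griepentrog and Recke \cite{GR}. The new ingredients are a differential inequality that controls $\varphi$ and $\theta$ together, with polynomial dependence on $\lambda$, and a blow-up construction that matches it.

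Section~\ref{s:not} fixes the setting, and \S\ref{s:state} contains the local theory. In \S\ref{s:glob} we prove the criterion and then turn to \eqref{P}. Examples are discussed in \S\ref{s:ex}. The appendix proves an elliptic estimate.

\section{Notation and standing assumptions}\label{s:not}

We write $J=(0,T)$, $Q_\tau=\Omega\times(0,\tau)$ and $H^1=W^{1,2}(\Omega)$. The boundary measure is $\omega$, the norm of $L^s(\Omega)$ is $\|\cdot\|_s$, and $v_B=\fint_Bv$. Suprema and infima of measurable functions are essential ones. The positive constants $c,C$ may change from line to line.

\subsection{The domain and the grounded part}

Throughout, $\Omega\subset\R^n$, $n\ge3$, is a bounded domain whose boundary can be flattened locally by bi-Lipschitz maps. We equip $\olom$ with its geodesic distance, which is equivalent to the Euclidean one. Fix $R$ larger than $\sqrt T$ and than twice the geodesic diameter. A \emph{ball} $B_r=B_r(x)$ is a relatively open geodesic ball in $\olom$ with $0<r\le R$.

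We have $|B_r|\asymp r^n$ and $\omega(B_r\cap\partial\Omega)\le Cr^{n-1}$, with the reverse bound if $x\in\partial\Omega$. The usual extension and trace theorems hold. Since the metric is geodesic, we also have \cite{HK}
\begin{equation}\label{SP}
\Big(\fint_{B_r}|v-v_{B_r}|^{\frac{ns}{n-s}}\Big)^{\frac{n-s}{ns}}\le Cr\Big(\fint_{B_r}|\nabla v|^s\Big)^{1/s},\qquad1\le s<n.
\end{equation}

\begin{assumption}\label{a:geo}
The set $\Gamma_D$ is closed, $\emptyset\ne\Gamma_D\ne\partial\Omega$, and $\omega(\Gamma_D\cap B_r(x))\ge cr^{n-1}$ for $x\in\Gamma_D$, $0<r\le R$.
\end{assumption}

The density bound holds for the Gr\"oger regular sets used in \cite{MMR}. If $B_{r/2}$ meets $\Gamma_D$ and $v$ has zero trace on $\Gamma_D\cap B_r$, then the mean value in \eqref{SP} may be omitted. Indeed, take a cutoff $\chi$ for $B_r$ that equals $1$ on $B_{3r/4}$. The $W^{1,1}$ trace inequality for $\chi(v-v_{B_r})$ gives $r^{n-1}|v_{B_r}|\le C\int_{B_r}|\nabla v|$.

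Let $W^{1,s}_D$ be the subspace of $W^{1,s}(\Omega)$ with zero trace on $\Gamma_D$, normed by $\|\nabla\cdot\|_s$. Put $V=W^{1,2}_D$, $W^{-1,q}_D=(W^{1,q'}_D)^*$ and
\[
\UU_q=L^\infty(J;W^{-1,q}_D),\qquad q>n.
\]
By the trace theorem, $\UU_q$ contains $L^\infty(J;L^{\mathfrak p}(\Gamma_N))$ for $\mathfrak p=(n-1)q/n>n-1$.

The Hahn--Banach theorem gives two representations. Each $u\in\UU_q$ has a field $U\in L^\infty(J;L^q)^n$ of the same norm with
\begin{equation}\label{repu}
\int_J\langle u,w\rangle\dd t=\int_QU\cdot\nabla w\qquad\text{for }w\in L^1(J;W_D^{1,q'}).
\end{equation}
For each $g\in L^\infty(\Sigma)$ there are $f,F$, bounded by $C\|g\|_{L^\infty}$, with
\begin{equation}\label{repg}
\int_\Sigma gv=\int_Qfv+F\cdot\nabla v\qquad\text{for }v\in L^1(J;W^{1,1}(\Omega)).
\end{equation}

\subsection{The data}

\begin{assumption}\label{a:data}
\begin{itemize}
\item[(i)] The functions $\sigma,\eta\colon\R\to(0,\infty)$ are locally Lipschitz.
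\item[(ii)] The matrices $\kappa,\eps\in L^\infty(\Omega)^{n\times n}$ are symmetric and uniformly positive definite.
\item[(iii)] We have $0\le\alpha\in L^\infty(\partial\Omega)$ and $\theta_l\in L^\infty(\Sigma)$, the function $\theta_0$ is H\"older continuous, and $\theta_0,\theta_l\ge1$.
\end{itemize}
\end{assumption}

The last inequalities only fix the origin of the temperature scale. Assumptions~\ref{a:geo} and~\ref{a:data} are in force throughout. The next one concerns \eqref{P} only.

\begin{assumption}\label{a:P}
We have $\beta>0$ and $p>2n-4$. The set $E\subset\Omega$ is measurable, $\theta_d\in L^2(E)$, and $u_{\max}\colon\Sigma_N\to[0,\infty]$ is measurable. The bound $\theta_{\max}\in C(\olQ)$ satisfies $\theta_{\max}\ge\max(\sup\theta_0,\sup\theta_l)$.
\end{assumption}

\section{Formulation and local well-posedness of the state system}\label{s:state}

\subsection{Prerequisites: elliptic and parabolic Morrey estimates}

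For $(x_0,t_0)\in\olQ$ put $J_r=(t_0-r^2,t_0+r^2)$ and $Z_r=B_r(x_0)\times J_r$. Data on $Q$ are extended by zero. For $f$ on $\Omega$ let $\|f\|_*=\sup\{\int_\Omega|fv|:\|v\|_{H^1}\le1\}$. For $0\le\delta\le1$ we use the Banach spaces of measurable functions defined by
\begin{align*}
\|G\|_{M_\delta}^2&=\sup_{B_r}r^{2-n-2\delta}\int_{B_r}|G|^2,&\|G\|_{\MM_\delta}&=\sup_{t\in J}\|G(t)\|_{M_\delta},\\
\|F\|_{\PP_\delta}^2&=\sup_{Z_r}r^{-n-2\delta}\int_{Z_r}|F|^2,&\|f\|_{\NN_\delta}^2&=\sup_{Z_r}r^{-n-2\delta}\int_{J_r}\|f(t)1_{B_r}\|_*^2\dd t.
\end{align*}
These norms are monotone in the absolute value. H\"older's inequality gives
\begin{equation}\label{emb}
L^\infty(J;L^m)\hookrightarrow\MM_\delta\ \text{ if }\delta\le1-\tfrac nm,\qquad L^m(Q)\hookrightarrow\PP_\delta\hookrightarrow\NN_\delta\ \text{ if }\delta\le1-\tfrac{n+2}m.
\end{equation}

\begin{lemma}\label{l:prod}
For $0<\delta\le1$ we have $\big\||G_1||G_2|\big\|_{\NN_\delta}\le C\|G_1\|_{\MM_\delta}\|G_2\|_{\MM_\delta}$.
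\end{lemma}

\begin{proof}
Let both norms be $1$, fix $t$, and put $f=|G_1(t)||G_2(t)|1_{B_r}$. Then $\int_{B_s}f\le s^{n-2+2\delta}$ for every ball $B_s$. Summing over dyadic annuli gives $\int|x-y|^{2-n}f(y)\dd y\le Cr^{2\delta}$ for $x\in B_r$. The Newtonian energy is a multiple of the squared $\dot H^{-1}(\R^n)$ norm. Extending test functions to $\R^n$, we thus get
\[
\|f\|_*^2\le C\iint|x-y|^{2-n}f(x)f(y)\dd x\dd y\le Cr^{n-2+4\delta}.
\]
Now integrate over $J_r$.
\end{proof}

The elliptic estimate has to be independent of the ratio $\sup a/\inf a$ of the coefficient. Its proof is in the appendix.

\begin{lemma}\label{l:ell}
Let $a>0$ with $a,1/a\in L^\infty(\Omega)$, and suppose that
\begin{equation}\label{H}
\Big(\sup_Ba\Big)^n\fint_Ba^{-n}\le H\qquad\text{for all balls }B.
\end{equation}
There is $\delta_e\in(0,1)$ such that, for $0<\delta<\delta_e$, the solution $\varphi\in V$ of $\int a\eps\nabla\varphi\cdot\nabla w=\int G\cdot\nabla w$, $w\in V$, satisfies
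\[
\|a^{1/2}\nabla\varphi\|_{M_\delta}\le C\|a^{-1/2}G\|_{M_\delta}.
\]
Both $\delta_e$ and $C$ depend on $a$ only through $H$.
\end{lemma}

Next let $A(x,t)$ be measurable and symmetric with eigenvalues in $[\Lambda^{-1},\Lambda]$, and let $0\le\tilde\alpha(x,t)\le\Lambda$ be measurable on $\partial\Omega\times\R$. A \emph{local solution} in $B\times(t_1,t_2)$ is a function $h$, locally of finite energy, such that
\[
\iint(-h\,\partial_tv+A\nabla h\cdot\nabla v)\dd x\dd t+\iint\tilde\alpha hv\dd\omega\dd t=0
\]
for all Lipschitz $v$ with compact support in $B\times(t_1,t_2)$. Test functions need not vanish on $\partial\Omega$. We quote the De Giorgi--Nash--Moser theory in the following form.

\begin{proposition}\label{p:DGNM}
There are $\delta_p\in(0,1)$ and constants $C$, $C_K$ $(K\ge1)$, depending only on $\Lambda,\Omega,R$ and $K$, with these properties.
\begin{itemize}
\item[(i)] A local solution in $Z_r$ satisfies, for $s\le r/2$,
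\[
\sup_{Z_{r/2}}|h|+(r/s)^{\delta_p}\osc_{Z_s}h\le C\Big(\fint_{Z_r}h^2\Big)^{1/2}.
\]
\item[(ii)] A nonnegative local solution in $B_{2r}\times(t_1,t_2)$, $t_2-t_1\le Kr^2$, satisfies $h(x,t)\le C_Kh(x',t')$ whenever $x,x'\in B_r$, $t_1+r^2/K\le t\le t'-r^2/K$ and $t'<t_2$.
\end{itemize}
\end{proposition}

These are the mean value, H\"older and Harnack estimates of \cite[\S4]{LSC}, with the Neumann form on $\olom$ as reference form; see also \cite{St} for $\tilde\alpha=0$. Volume doubling and the Poincar\'e inequality were recorded in \S\ref{s:not}. The boundary term is admissible because $\int_{\partial\Omega}v^2\le C\|v\|_2\|v\|_{H^1}$. Version (ii) follows from the usual one by chaining along geodesics.

Put $W_\tau=L^2(0,\tau;H^1)\cap W^{1,2}(0,\tau;(H^1)^*)$. Let $z=\RR_A(z_0,f,F)\in W_T$ be the unique solution of
\begin{equation}\label{lin}
\langle\partial_tz,v\rangle+\int_\Omega A\nabla z\cdot\nabla v+\int_{\partial\Omega}\alpha zv=\int_\Omega fv+F\cdot\nabla v\quad(v\in H^1),\qquad z(0)=z_0.
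\end{equation}
By \eqref{repg} this includes bounded boundary sources. Let $X_\delta$ be the space of $z\in C^{\delta,\delta/2}(\olQ)$ with $\nabla z\in\PP_\delta$. The following lemma is a version, for Robin conditions, of estimates in \cite{Yin,Gr,LY}.

\begin{lemma}\label{l:par}
\begin{itemize}
\item[(i)] For $0<\delta<\delta_p$, the map $\RR_A\colon C^\delta(\olom)\times\NN_\delta\times\PP_\delta\to X_\delta$ is bounded.
\item[(ii)] If $0\le f\in\NN_0$ and $z=\RR_A(0,f,0)$, then for all $t$ and all balls $B$,
\[
\fint_B\Big(z(t)-\inf_Bz(t)\Big)^2\le C\|f\|_{\NN_0}^2 .
\]
\end{itemize}
The constants depend on $A$ only through $\Lambda$.
\end{lemma}

\begin{proof}
Set $\delta=0$ in case (ii), normalize the data to have norm $1$, and put $A=I$ for $t\notin J$. Fix a centre $(x_0,t_0)$ and a radius $s$. For $s\ge R/4$ the bounds below follow from the energy estimate and, in case (ii), from $z\ge0$. So let $s<R/4$. We may assume $z_0(x_0)=0$, because subtracting a constant from $z$ only creates a bounded boundary source.

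Let $r_k=2^{-k}R$ and choose $m$ with $4s\le r_m<8s$. Partition $Z_{r_0}\supset\olQ$ into $D_k=Z_{r_k}\setminus Z_{r_{k+1}}$, $0\le k<m$, and $D_m=Z_{r_m}$. Let $w_k$ solve \eqref{lin} on $(0,T+R^2)$ with data $(z_01_{D_k}(\cdot,0),f1_{D_k},F1_{D_k})$, and set $w_k=0$ for $t<0$. Then $z=\sum_kw_k$, and the energy estimate gives
\begin{equation}\label{en}
\sup_t\|w_k(t)\|_2^2+\iint|\nabla w_k|^2\le Cr_k^{n+2\delta}.
\end{equation}
For $k<m$, the function $w_k$ is a local solution in $Z_{r_{k+1}}$, and $2s\le r_{k+2}$. By Proposition~\ref{p:DGNM}(i),
\[
\sup_{Z_{2s}}|w_k|\le Cr_k^\delta,\qquad\osc_{Z_{2s}}w_k\le C(s/r_k)^{\delta_p}r_k^\delta .
\]
Hence $w=\sum_{k<m}w_k$ satisfies $\osc_{Z_{2s}}w\le Cs^\delta$. In case (ii) we have $w_m\ge0$, so that $z(t_0)-\inf_{B_s}z(t_0)\le C+w_m(t_0)$ on $B_s$. Then \eqref{en} gives the claim.

In case (i) we also have $|w|\le C$ on $Z_{2s}$. Let $\bar w=w(x_0,t_0)$ and test the equation for $w$ with $\chi^2(w-\bar w)$, where $\chi$ is a cutoff between $Z_s$ and $Z_{2s}$. This gives $\int_{Z_s}|\nabla w|^2\le Cs^{n+2\delta}+Cs^{n+1+\delta}$, the last term coming from the boundary. With \eqref{en} for $k=m$ we obtain
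\[
\int_{Z_s\cap Q}|\nabla z|^2+s^{-2}|z-\bar w|^2\le Cs^{n+2\delta}.
\]
Campanato's characterization of H\"older functions completes the proof.
\end{proof}

\begin{definition}\label{d:sol}
Let $u\in\UU_q$. A \emph{solution on $[0,\tau]$} is a pair $\theta\in W_\tau\cap L^\infty(Q_\tau)$, $\varphi\in L^\infty(0,\tau;V)$ with $\theta(0)=\theta_0$ such that, for almost every $t$,
\begin{align}
\langle\partial_t\theta,v\rangle+\int_\Omega\eta(\theta)\kappa\nabla\theta\cdot\nabla v+\int_{\partial\Omega}\alpha(\theta-\theta_l)v&=\int_\Omega\Psi v&&(v\in H^1\cap L^\infty),\label{w1}\\
\int_\Omega\sigma(\theta)\eps\nabla\varphi\cdot\nabla w&=\langle u,w\rangle&&(w\in V).\label{w2}
\end{align}
Here $\Psi=\sigma(\theta)\eps\nabla\varphi\cdot\nabla\varphi$ is the Joule heat. The control $u$ is \emph{global} if there is a solution on $[0,T]$. In that case we write $\s(u)=\theta$.
\end{definition}

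\begin{theorem}\label{t:loc}
Let Assumptions~\ref{a:geo} and~\ref{a:data} hold, and let $q>n$.
\begin{itemize}
\item[(i)] For $u\in\UU_q$, solutions are unique, and $\theta$ is H\"older continuous with $\theta\ge1$. If $u$ is not global, there is $T_{\max}\in(0,T]$ such that a solution exists on $[0,\tau]$ for all $\tau<T_{\max}$, and $\theta$ is unbounded on $Q_{T_{\max}}$.
\item[(ii)] The global controls form an open subset of $\UU_q$, on which $\s$ is locally Lipschitz with values in $C(\olQ)$. If $\sigma,\eta\in C^k$, $k\ge1$, then $\s$ is of class $C^k$.
\item[(iii)] If global controls $u_i$ converge to $u$ in $\UU_q$ and $\s(u_i)$ is bounded in $C(\olQ)$, then $u$ is global.
\end{itemize}
\end{theorem}

\subsection{Local well-posedness: the proof}\label{ss:proof}

We truncate the conductivities, solve the truncated system on all of $J$ by a contraction argument, and then remove the truncation.

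For $L>\sup\theta_0$, compose $\sigma$ and $\eta$ with a smooth bounded Lipschitz function that is the identity on $[-L,L]$. The resulting $\sigma_L,\eta_L$ are globally Lipschitz and lie between positive constants. Choose $\delta>0$ below the exponents $\delta_e,\delta_p$ that belong to a slightly larger range of coefficients, below $1-n/q$, and below the H\"older exponent of $\theta_0$. Any smaller $\delta$ works as well.

For $a\in L^\infty(Q)$ in this range, let $\EE_aG=\nabla\varphi$, where $\varphi(t)$ solves the problem in Lemma~\ref{l:ell} with data $a(t),G(t)$. Then $\EE_a$ is bounded on $\MM_\delta$. Subtracting equations gives
\begin{align*}
\EE_aG-\EE_{\tilde a}G&=\EE_a\big((\tilde a-a)\eps\,\EE_{\tilde a}G\big),\\
(\RR_A-\RR_{\tilde A})(z_0,f,F)&=\RR_A\big(0,0,(\tilde A-A)\nabla\RR_{\tilde A}(z_0,f,F)\big).
\end{align*}
Bounded functions are multipliers on $\MM_\delta$ and $\PP_\delta$. Therefore both operators are Lipschitz functions of their coefficient in $L^\infty$, and by the Neumann series they are analytic.

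For $\zeta\in C(\olQ)$ and $u\in\UU_q$, put $\nabla\varphi=\EE_{\sigma_L(\zeta)}U$ with $U$ from \eqref{repu}. This does not depend on the choice of $U$. Let $\TT(\zeta,u)$ solve \eqref{lin} with $A=\eta_L(\zeta)\kappa$, initial value $\theta_0$, source $\sigma_L(\zeta)\eps\nabla\varphi\cdot\nabla\varphi$ and boundary source $\alpha\theta_l$. By Lemmas~\ref{l:prod}, \ref{l:ell} and~\ref{l:par}, the map $\TT\colon C(\olQ)\times\UU_q\to X_\delta$ is Lipschitz on $C(\olQ)\times\{\|u\|_{\UU_q}\le M\}$ for each $M$. It is $C^k$ if $\sigma,\eta$ are.

The restriction of $\TT(\zeta,u)$ to $[0,t]$ depends only on the restriction of $\zeta$. Put
\[
e(t)=\sup_{Q_t}|\zeta_1-\zeta_2|,\qquad\tilde e(t)=\sup_{Q_t}|\TT(\zeta_1,u)-\TT(\zeta_2,u)|,
\]
with $\tilde e(t)=0$ for $t\le0$. Freeze $\zeta_1,\zeta_2$ after time $t$ and use the H\"older part of the $X_\delta$ norm. This gives
\[
\tilde e(t)\le\tilde e(t-h)+Ch^{\delta/2}e(t)\qquad(h>0).
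\]
Choose $h$ with $Ch^{\delta/2}\le\frac14$, and then $\gamma$ with $\exp(-\gamma h)\le\frac12$. In the equivalent norm $\sup_t\exp(-\gamma t)\sup_{Q_t}|\zeta|$, the map $\TT(\cdot,u)$ is then a contraction with constant $\frac12$, uniformly for $\|u\|_{\UU_q}\le M$. Its fixed point $\theta^L(u)\in X_\delta$ depends on $u$ in a locally Lipschitz way, and in a $C^k$ way if $\sigma,\eta\in C^k$.

As long as $|\theta^L(u)|\le L$, this function solves the original system. Conversely, let $\theta$ be a solution on $[0,\tau]$ with $|\theta|\le L$. The three lemmas, applied with $a=\sigma(\theta)$ and $A=\eta(\theta)\kappa$, show that $\theta$ is H\"older continuous. It is therefore the fixed point on $[0,\tau]$, which proves uniqueness. Testing \eqref{w1} with $(1-\theta)_+$ and using $\Psi\ge0$ gives $\theta\ge1$.

If $|\theta^L(u)|<L$ on $\olQ$ for some $L$, then $u$ and all nearby controls are global. This proves (ii), since for a global control such an $L$ exists. Otherwise, the first times at which $|\theta^L(u)|$ reaches $L$ increase to a limit $T_{\max}$, and (i) follows. For (iii), choose one $L$ for the whole sequence and use the continuity of $\theta^L$.\qed

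\begin{remark}
Let $u\in\UU_q$ and let the hypotheses of \cite[Thm.~3.13]{MMR} hold. The local solution found there is a solution in our sense, so the two coincide. It also lives equally long. Indeed, while $\theta$ is continuous, the operators $-\dive(\eta(\theta(t))\kappa\nabla\,\cdot\,)$ depend continuously on $t$, so the non-autonomous maximal regularity theorem of \cite{PS} applies.
\end{remark}

\section{Global solutions and optimal control}\label{s:glob}

The section proceeds as follows.
\begin{itemize}
\item In \S\ref{ss:crit} we prove the criterion \eqref{crit}. Sufficiency comes from an a priori estimate, and necessity from doubling the temperature on a sequence of shrinking cylinders.
\item In \S\ref{ss:exist} we obtain a minimizer of \eqref{P} from Theorem~\ref{t:loc}(iii).
\item In \S\ref{ss:kkt} we construct adjoint states by duality and derive the optimality system.
\end{itemize}

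\subsection{The criterion for global solutions}\label{ss:crit}

We use the following conditions, in which $C_\eta,C_\rho\ge1$ are constants:
\begin{align}
C_\eta^{-1}\le\eta(s)&\le C_\eta&&\text{for }s\ge1,\tag{E}\label{E}\\
\rho(s)&\le C_\rho\,\rho(s')&&\text{for }1\le s\le s',\tag{M}\label{M}\\
\rho(2s)&\le C_\rho\,\rho(s)&&\text{for }s\ge1.\tag{D}\label{D}
\end{align}
Together, \eqref{M} and \eqref{D} give an exponent $d\ge1$ with
\begin{equation}\label{dbl}
\rho(s)\le C\rho(y)(1+s/y)^d\qquad\text{for all }s,y\ge1.
\end{equation}
Recall $\lambda$ and $I_\ell$ from \eqref{crit}.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:geo} and~\ref{a:data} and conditions \eqref{E}, \eqref{M}, \eqref{D} hold. The following are equivalent.
\begin{itemize}
\item[(a)] $I_\ell=\infty$ for every $\ell\ge1$.
\item[(b)] For every $q>n$, every $u\in\UU_q$ is global.
\item[(c)] For every $\mathfrak p>n-1$, every time-independent $u\in L^{\mathfrak p}(\Gamma_N)$ with $u\ge0$ is global.
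\end{itemize}
\end{theorem}

Clearly (b) implies (c). The other two implications are contained in Propositions~\ref{p:glob} and~\ref{p:blow}.

\begin{proposition}\label{p:glob}
Assume \eqref{E}, \eqref{M}, \eqref{D}, and let $q>n$. There is $\ell=\ell(n,q,d)$ such that, if $I_\ell=\infty$, every $u\in\UU_q$ is global and $\s$ maps bounded sets to bounded subsets of $C(\olQ)$.
\end{proposition}

\begin{proof}
Consider a solution on $[0,\tau]$. By Theorem~\ref{t:loc}(i), it suffices to bound $\theta$ independently of $\tau$. The constants below depend on $u$ only through a bound for its norm. Fix $b<\infty$, and then $m\ge\max(3,bd)$, such that
\begin{equation}\label{exps}
\frac1b+\frac1q<\frac1n,\qquad\varsigma:=\frac n2\Big(\frac{d-1}m+\frac2q\Big)<1 .
\end{equation}
Put $y(t)=(\fint_\Omega\theta(t)^m)^{1/m}\ge1$. By \eqref{dbl}, $\|\rho(\theta)\|_b\le C\rho(y)$.

\emph{Step 1: the potential at a fixed time.} Test \eqref{w2} with $(\varphi-k)_+$, $k\ge0$, and write $O_k=\{\varphi>k\}$. We obtain $\int_{O_k}\sigma(\theta)|\nabla\varphi|^2\le C\int_{O_k}\rho(\theta)|U|^2$, and hence
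\[
\int_{O_k}|\nabla\varphi|\le C\Big(\int_{O_k}\rho(\theta)\Big)^{1/2}\Big(\int_{O_k}\rho(\theta)|U|^2\Big)^{1/2}\le C\rho(y)|O_k|^{1-\frac1b-\frac1q}.
\]
By Sobolev's inequality, the left side is at least $c(k'-k)|O_{k'}|^{1-1/n}$ for $k'>k$. In view of \eqref{exps}, Stampacchia's lemma \cite[Ch.~II, Lemma~B.1]{KS} applies. Arguing in the same way for $-\varphi$, we find
\begin{equation}\label{phi}
\|\varphi\|_\infty\le C\rho(y),\qquad\int_\Omega\Psi\le C\rho(y).
\end{equation}
Next let $\chi\in H^1\cap L^\infty$ and test \eqref{w2} with $\varphi\chi^2$:
\[
\int\Psi\chi^2=-2\int\varphi\chi\,\sigma(\theta)\eps\nabla\varphi\cdot\nabla\chi+\int U\cdot(\chi^2\nabla\varphi+2\varphi\chi\nabla\chi).
\]
Young's inequality with the weights $\sigma(\theta)$ and $\rho(\theta)$ gives
\begin{equation}\label{key}
\int_\Omega\Psi\chi^2\le C\rho(y)^2\int_\Omega\sigma(\theta)|\nabla\chi|^2+C\int_\Omega\rho(\theta)|U|^2\chi^2 .
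\end{equation}

\emph{Step 2: a differential inequality for $y$.} Put $\mathcal D=\int_\Omega\theta^{m-2}|\nabla\theta|^2$. Test \eqref{w1} with $\theta^{m-1}$ and use $(\theta_l-\theta)\theta^{m-1}\le\theta_l^m$. Then
\begin{equation}\label{Lm}
\frac{|\Omega|}m(y^m)'+c\,\mathcal D\le C+\int_\Omega\Psi\theta^{m-1}.
\end{equation}
We split the last integral at the moving level
\[
k=Ky\lambda(y)=K(y+\rho(y)),\qquad K\ge1 .
\]
With $\chi=(\theta-k)_+^{(m-1)/2}$ we have $\theta^{m-1}\le2^{m-1}(k^{m-1}+\chi^2)$. By \eqref{phi},
\[
k^{m-1}\int_\Omega\Psi\le CK^{m-1}\lambda(y)^my^m .
\]
On $\{\theta>k\}$ we have $\sigma(\theta)\le C/\rho(y)$ by \eqref{M}, and $|\nabla\chi|^2\le Ck^{-1}\theta^{m-2}|\nabla\theta|^2$. The first term on the right of \eqref{key} is therefore at most $C\rho(y)k^{-1}\mathcal D\le C\mathcal D/K$. We fix $K$ so large that it is absorbed by half of $c\,\mathcal D$ in \eqref{Lm}.

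For the second term put $w=\max(1,\theta/y)^{m/2}$ and $e=2(m-1+d)/m\ge2$. Then $\|w\|_2\le C$ and $\|\nabla w\|_2^2\le Cy^{-m}\mathcal D$. By \eqref{dbl} and H\"older's inequality,
\[
\int_\Omega\rho(\theta)|U|^2\theta^{m-1}\le C\rho(y)y^{m-1}\int_\Omega|U|^2w^e\le C\lambda(y)y^m\|w\|_{eq/(q-2)}^e .
\]
Since $en\big(\frac12-\frac{q-2}{eq}\big)=2\varsigma<2$, the Gagliardo--Nirenberg inequality bounds the last factor by $C(1+y^{-m}\mathcal D)^\varsigma$. By Young's inequality, the term is thus at most an arbitrarily small multiple of $\mathcal D$ plus $C\lambda(y)^{1/(1-\varsigma)}y^m$. Altogether,
\begin{equation}\label{ode}
y'\le Cy\,\lambda(y)^\ell,\qquad\ell=\max\Big(m,\frac1{1-\varsigma}\Big).
\end{equation}
If $I_\ell=\infty$, separation of variables gives $y\le C$ on $[0,\tau]$.

\emph{Step 3: bounded lower oscillation.} Define $q_1$ by $2/q_1=1/b+2/q$. Then $q_1>n$, and Step 2 yields
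\begin{equation}\label{q1}
\|\rho(\theta)^{1/2}U\|_{q_1}\le C .
\end{equation}
Also $\sigma(\theta)\le C$ by \eqref{M}. Hence \eqref{key}, Sobolev's inequality and truncation give $\int\Psi\chi^2\le C\|\chi\|_{H^1}^2$ for all $\chi\in H^1$. With a cutoff function this implies $\int_{B_r}\Psi\le Cr^{n-2}$. The Cauchy--Schwarz inequality then gives $\|\Psi1_{B_r}\|_*^2\le Cr^{n-2}$. Thus $\|\Psi\|_{\NN_0}\le C$, where $\Psi$ is extended by zero after $\tau$.

Let $A=\eta(\theta)\kappa$, extended by the identity after $\tau$. By \eqref{E}, its ellipticity does not depend on $\theta$. The maximum principle shows that $\theta-\RR_A(0,\Psi,0)$ lies between $1$ and $\max(\sup\theta_0,\sup\theta_l)$. Therefore Lemma~\ref{l:par}(ii) gives
\[
\fint_B(\theta(t)-y_B)^2\le C,\qquad y_B:=\inf_B\theta(t)\ge1,
\]
for all balls and all times. In particular, $\theta(t)$ is bounded in BMO on the doubling space $\olom$. The John--Nirenberg inequality \cite[Ch.~3]{BB} gives $\fint_B(\theta(t)-y_B)^{nd}\le C$. By \eqref{M} and \eqref{dbl},
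\[
\sup_B\sigma(\theta(t))\le\frac C{\rho(y_B)},\qquad\fint_B\rho(\theta(t))^n\le C\rho(y_B)^n\fint_B(2+\theta(t)-y_B)^{nd}\le C\rho(y_B)^n .
\]
So $a=\sigma(\theta(t))$ satisfies \eqref{H} with a constant independent of $t$ and $\tau$.

\emph{Step 4: conclusion.} Lemma~\ref{l:ell} and \eqref{q1} give $\|\sigma(\theta)^{1/2}\nabla\varphi\|_{\MM_\delta}\le C$ for a small $\delta>0$ independent of $\tau$. Then $\|\Psi\|_{\NN_\delta}\le C$ by Lemma~\ref{l:prod}, and Lemma~\ref{l:par}(i) bounds $\theta$.
\end{proof}

For the converse we need a lower bound for the temperature produced by a given amount of heat.

\begin{lemma}\label{l:spread}
Assume \eqref{E} and let $K\ge2$. There is $c_K>0$, independent of $u$, such that for every global solution, every ball $B_r$ with $2Kr\le R$, and $0\le t_0\le T-3r^2$,
\[
\theta(x,t)\ge c_Kr^{-n}\int_{t_0}^{t_0+r^2}\!\!\int_{B_r}\Psi\qquad\text{for }x\in B_{Kr},\quad t\in J\cap[t_0+3r^2,t_0+(3+K^2)r^2].
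\]
\end{lemma}

\begin{proof}
Let $A=\eta(\theta)\kappa$, extended by the identity after $T$, and let $f=\Psi1_{B_r\times(t_0,t_0+r^2)}$. Let $z$ solve \eqref{lin} for $t>t_0$ with source $f$ and $z(t_0)=0$. By comparison, $0\le z\le\theta$.

Let $v\ge0$ solve the homogeneous backward Robin problem with $v(t_0+2r^2)=1_{B_{2r}}$. For $t>t_0+2r^2$, continue $v$ by $1$ on $B_{2r}$ and set the Robin coefficient to zero. After time reversal this is a local solution in $B_{2r}$. Proposition~\ref{p:DGNM}(ii) gives $v\ge c$ on $B_r\times(t_0,t_0+r^2)$. By duality,
\[
\int_{B_{2r}}z(t_0+2r^2)=\iint fv\ge c\iint f .
\]
Hence $\sup_{B_{2r}}z(t_0+2r^2)\ge cr^{-n}\iint f$. For $t>t_0+r^2$, the function $z$ is a nonnegative local solution. Proposition~\ref{p:DGNM}(ii) with radius $Kr$ finishes the proof.
\end{proof}

\begin{proposition}\label{p:blow}
Assume \eqref{E} and \eqref{M}, let $I_\ell<\infty$ for some $\ell\ge1$, and let $x_0\in\Gamma_N$. There is $u_*>0$ such that no control $u\in L^\infty(J;L^{\mathfrak p}(\Gamma_N))$, $\mathfrak p>n-1$, with
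\begin{equation}\label{big}
u(x,t)\ge u_*|x-x_0|^{\frac1\ell-1}\qquad\text{on }\Sigma_N
\end{equation}
is global.
\end{proposition}

The right side of \eqref{big} belongs to $L^{\mathfrak p}(\Gamma_N)$ for some $\mathfrak p>n-1$. So this proposition proves that (c) implies (a).

\begin{proof}
Suppose that $u$ is global. All balls are centred at $x_0$. Let $B_r\cap\Gamma_D=\emptyset$, and suppose that $\theta(t)\ge M\ge1$ on $B_r$. Test \eqref{w2} with a cutoff $\chi$ between $B_{r/2}$ and $B_r$. By \eqref{big} and \eqref{M},
\[
cu_*r^{n-2+1/\ell}\le\int_{\Gamma_N}u\chi=\int_\Omega\sigma(\theta)\eps\nabla\varphi\cdot\nabla\chi\le C\Big(\int_{B_r}\Psi\Big)^{1/2}\Big(\frac{r^{n-2}}{\rho(M)}\Big)^{1/2}.
\]
Therefore
\begin{equation}\label{flux}
\int_{B_r}\Psi(t)\ge cu_*^2\rho(M)\,r^{n-2+2/\ell}.
\end{equation}

Put $\lambda_k=2^{-k}\rho(2^k)$. By \eqref{M}, $\rho(s)/s\le2C_\rho\lambda_k$ on $[2^{k-1},2^k]$, so that $\sum_{k\ge1}(1+\lambda_k)^{-\ell}\le CI_\ell$. Consequently $\sum_k\lambda_k^{-\ell}<\infty$. Define
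\[
r_k=r_0(\lambda_0/\lambda_k)^{\ell/2},\qquad t_k=3\sum_{i<k}r_i^2,\qquad K=\max\big(2,(2C_\rho)^{\ell/2}\big).
\]
Then $r_{k+1}\le Kr_k$, again by \eqref{M}. Choose $r_0$ so small that $\sup_kt_k<T$, and that $2Kr_k\le R$ and $B_{r_k}\cap\Gamma_D=\emptyset$ for all $k$.

We claim that, for large $u_*$,
\[
\theta\ge2^k\quad\text{on }B_{r_k}\times[t_k,t_k+r_k^2]\qquad\text{for all }k\ge0 .
\]
This is true for $k=0$. If it holds for $k$, then \eqref{flux} and Lemma~\ref{l:spread} give
\[
\theta\ge c\,c_Ku_*^2\rho(2^k)r_k^{2/\ell}=c\,c_Ku_*^2\lambda_0r_0^{2/\ell}\,2^k\qquad\text{on }B_{r_{k+1}}\times[t_{k+1},t_{k+1}+r_{k+1}^2].
\]
The factor in front of $2^k$ does not depend on $k$, and we choose $u_*$ to make it at least $2$. This proves the claim, which contradicts the boundedness of $\theta$.
\end{proof}

\subsection{Existence of optimal controls}\label{ss:exist}

From now on Assumption~\ref{a:P} holds. Conditions \eqref{E}, \eqref{M} and \eqref{D} are not imposed unless stated. As in \cite{MMR}, let
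\[
\U=W^{1,2}(J;L^2(\Gamma_N))\cap L^p(\Sigma_N),\qquad\U^{\rm ad}=\{u\in\U:0\le u\le u_{\max}\}.
\]
Differentiating $\int_{\Gamma_N}|u|^{(p+2)/2}$ in time shows that $\U$ embeds into $L^\infty(J;L^{(p+2)/2}(\Gamma_N))$. It also embeds into $C^{1/2}(\overline J;L^2(\Gamma_N))$. Since $p>2n-4$, we can fix $\mathfrak p\in(n-1,\frac{p+2}2)$ and $q\in(n,\frac{n\mathfrak p}{n-1})$. By interpolation, $\U$ embeds into a H\"older space with values in $L^{\mathfrak p}(\Gamma_N)$, and the latter space embeds compactly into $W_D^{-1,q}$. By the Arzel\`a--Ascoli theorem, $\U\hookrightarrow\UU_q$ is compact.

A control $u\in\U^{\rm ad}$ is \emph{feasible} if it is global and $\s(u)\le\theta_{\max}$. We denote the objective of \eqref{P} by $j(u)$.

\begin{theorem}\label{t:exist}
Under Assumptions~\ref{a:geo}, \ref{a:data} and~\ref{a:P}, problem \eqref{P} has a global minimizer. If \eqref{E}, \eqref{M}, \eqref{D} and \eqref{crit} hold, the same is true without the state constraint.
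\end{theorem}

\begin{proof}
For $u=0$ we have $\Psi=0$, and the maximum principle gives $\theta\le\max(\sup\theta_0,\sup\theta_l)$. Thus $0$ is feasible. A minimizing sequence $(u_i)$ is bounded in $\U$. A subsequence converges weakly in $\U$, and strongly in $\UU_q$, to some $\bar u\in\U^{\rm ad}$. The states are uniformly bounded, by the state constraint or by Proposition~\ref{p:glob}. By Theorem~\ref{t:loc}(ii) and (iii), $\bar u$ is global and $\s(u_i)\to\s(\bar u)$ uniformly. So $\bar u$ is feasible, and it is optimal because the control cost is weakly lower semicontinuous.
\end{proof}

\subsection{First-order optimality conditions}\label{ss:kkt}

Let $\sigma,\eta\in C^1$, and let $u\in\UU_q$ be global with state $(\theta,\varphi)$. We write $\sigma,\sigma',\eta,\eta'$ for the values of these functions at $\theta$. Take $L>\max\theta$ and $\delta$ as in \S\ref{ss:proof}, so that $\nabla\theta\in\PP_\delta$ and $\nabla\varphi\in\MM_\delta$.

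For $(f,F,G)\in Y_\delta:=\NN_\delta\times\PP_\delta\times\MM_\delta$, consider the linearized system
\begin{equation}\label{linsys}
\begin{aligned}
\partial_t\zeta-\dive(\eta\kappa\nabla\zeta+\eta'\zeta\kappa\nabla\theta)-(\sigma'\zeta\eps\nabla\varphi+2\sigma\eps\nabla\pi)\cdot\nabla\varphi&=f-\dive F,\\
-\dive(\sigma\eps\nabla\pi+\sigma'\zeta\eps\nabla\varphi)&=-\dive G .
\end{aligned}
\end{equation}
We seek $\zeta\in W_T\cap C(\olQ)$ with $\zeta(0)=0$, and $\pi\in L^2(J;V)$. The first equation is understood as in \eqref{lin}, including the Robin term, and the second is tested with $V$. Eliminating $\pi$ gives
\begin{equation}\label{red}
\zeta-\partial_\zeta\TT(\theta,u)\zeta=\RR_{\eta\kappa}\big(0,\,f+2\sigma\eps\,\EE_\sigma G\cdot\nabla\varphi,\,F\big).
\end{equation}
The operator $\partial_\zeta\TT(\theta,u)$ has norm at most $\frac12$ in the weighted norm of \S\ref{ss:proof}. Hence \eqref{linsys} has a unique solution, and $\|\zeta\|_{C(\olQ)}\le C\|(f,F,G)\|_{Y_\delta}$. If $G$ represents $h\in\UU_q$ as in \eqref{repu}, and $f=F=0$, then $\zeta=\s'(u)h$.

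The adjoint system contains products of gradients for which Lebesgue exponents alone do not suffice. We control these products through the lattice structure of $Y_\delta$.

\begin{proposition}\label{p:adj}
For every finite signed Borel measure $\mathfrak m$ on $\olQ$ there is exactly one pair
\[
\vartheta\in\bigcap_{1<s<\frac{n+2}{n+1}}L^s(J;W^{1,s}(\Omega)),\qquad\psi\in\bigcap_{1<s<\frac n{n-1}}L^1(J;W^{1,s}_D)
\]
such that the solution of \eqref{linsys} satisfies
\begin{equation}\label{dual}
\int_{\olQ}\zeta\dd\mathfrak m=\int_Qf\vartheta+F\cdot\nabla\vartheta+G\cdot\nabla\psi
\end{equation}
for all $(f,F,G)\in Y_\delta$. For Lipschitz $\xi,w$ on $\olQ$ with $\xi(0)=0$ and $w|_{\Sigma_D}=0$, this pair solves the adjoint system
\begin{equation}\label{adj}
\begin{aligned}
&\int_Q\vartheta\,\partial_t\xi+\eta\kappa\nabla\vartheta\cdot\nabla\xi+\int_\Sigma\alpha\vartheta\xi\\
&\qquad+\int_Q\big(\eta'\kappa\nabla\theta\cdot\nabla\vartheta-\sigma'\vartheta\,\eps\nabla\varphi\cdot\nabla\varphi+\sigma'\eps\nabla\varphi\cdot\nabla\psi\big)\xi=\int_{\olQ}\xi\dd\mathfrak m,\\
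&\int_Q\sigma\eps\nabla\psi\cdot\nabla w=2\int_Q\sigma\vartheta\,\eps\nabla\varphi\cdot\nabla w .
\end{aligned}
\end{equation}
All the products in \eqref{dual} and \eqref{adj} are integrable.
\end{proposition}

\begin{proof}
The left side of \eqref{dual} is a bounded functional $\mathfrak l$ on $Y_\delta$. We first show that $\mathfrak l(f_i,F_i,G_i)\to0$ if the data are bounded in $Y_\delta$, $f_i\to0$ in $L^1(Q)$, and $F_i,G_i\to0$ in $L^2(Q)$.

The sources $\tilde f_i=f_i+2\sigma\eps\,\EE_\sigma G_i\cdot\nabla\varphi$ are bounded in $\NN_\delta$ and tend to zero in $L^1(Q)$. So $z_i=\RR_{\eta\kappa}(0,\tilde f_i,F_i)$ is bounded in $X_\delta$. Testing with $z_i$ gives
\[
\tfrac12\sup_t\|z_i(t)\|_2^2\le\|\tilde f_i\|_{L^1(Q)}\|z_i\|_{C(\olQ)}+\|F_i\|_{L^2(Q)}\|\nabla z_i\|_{L^2(Q)}\to0 .
\]
By equicontinuity, $z_i\to0$ uniformly. The assertion now follows from \eqref{red}.

Evaluated on indicator functions, each component of $\mathfrak l$ is therefore an absolutely continuous measure. By the Radon--Nikodym theorem there are integrable $\vartheta,\Theta,\Pi$ with
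\[
\mathfrak l(f,F,G)=\int_Qf\vartheta+F\cdot\Theta+G\cdot\Pi
\]
for bounded data. Truncating the data and changing their signs pointwise does not increase their norms. Monotone convergence thus gives
\begin{equation}\label{abs}
\int_Q|f||\vartheta|+|F||\Theta|+|G||\Pi|\le C\|(f,F,G)\|_{Y_\delta}.
\end{equation}
By truncation and the continuity property above, the representation extends to $Y_\delta$.

The densities do not depend on $\delta$, which may be taken arbitrarily small. By \eqref{emb} and \eqref{abs}, $\vartheta,\Theta\in L^s(Q)$ for $s<\frac{n+2}{n+1}$, and $\Pi\in L^1(J;L^s)$ for $s<\frac n{n-1}$. For $F\in C_c^\infty(Q)^n$, the data $(\dive F,F,0)$ give $\zeta=0$. Hence $\Theta=\nabla\vartheta$.

Let $G_0\in L^{s'}(\Omega)^n$ annihilate $\nabla W^{1,s}_D$, and let $\chi\in L^\infty(J)$. The data $(0,0,\chi G_0)$ also give $\zeta=0$. Taking countably many $G_0$, dense in the annihilator, we see that $\Pi(t)$ lies in the closed subspace $\nabla W_D^{1,s}$ for almost every $t$. So $\Pi=\nabla\psi$. This proves \eqref{dual}, which clearly determines the pair.

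Finally, $(\zeta,\pi)=(\xi,w)$ solves \eqref{linsys} with the data
\begin{gather*}
f=\partial_t\xi-(\sigma'\xi\eps\nabla\varphi+2\sigma\eps\nabla w)\cdot\nabla\varphi+f_0,\\
F=\eta\kappa\nabla\xi+\eta'\xi\kappa\nabla\theta+F_0,\qquad G=\sigma\eps\nabla w+\sigma'\xi\eps\nabla\varphi,
\end{gather*}
where $(f_0,F_0)$ represents $\alpha\xi$ as in \eqref{repg}. By Lemma~\ref{l:prod}, each summand lies in the corresponding factor of $Y_\delta$. Now \eqref{dual} and \eqref{repg} give \eqref{adj}, and \eqref{abs} gives the integrability.
\end{proof}

\begin{theorem}\label{t:kkt}
Let Assumptions~\ref{a:geo}, \ref{a:data} and~\ref{a:P} hold, and let $\sigma,\eta\in C^1$. Let $\bar u$ be a local minimizer of \eqref{P} in $\U$, with temperature $\theta$. Suppose that
\begin{equation}\label{slater}
\theta+\s'(\bar u)(\hat u-\bar u)<\theta_{\max}\quad\text{on }\olQ\qquad\text{for some }\hat u\in\U^{\rm ad}.
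\end{equation}
Then there is a finite measure $\mu\ge0$, supported in $\{\theta=\theta_{\max}\}$, with the following property. The adjoint state $(\vartheta,\psi)$ of Proposition~\ref{p:adj} for
\[
\mathfrak m=\mu+1_E(\theta(T)-\theta_d)\dd x\otimes\delta_T
\]
satisfies, for all $u\in\U^{\rm ad}$,
\begin{equation}\label{VI}
\int_{\Sigma_N}\beta\,\partial_t\bar u\,\partial_t(u-\bar u)+\Big(\frac{\beta p}2|\bar u|^{p-2}\bar u+\psi\Big)(u-\bar u)\dd\omega\dd t\ge0 .
\end{equation}
If $\theta_{\max}$ is replaced by $\theta_{\max}+\tau$, then for almost every $\tau>0$ this conclusion holds at every global minimizer without \eqref{slater}.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:loc}, $j$ and $\s$ are $C^1$ on a neighbourhood of $\bar u$ in $\U$. Condition \eqref{slater} implies Robinson's constraint qualification. The multiplier theorem \cite[Thm.~3.9]{BS} gives $\mu\ge0$, supported in the contact set, such that
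\begin{equation}\label{mult}
j'(\bar u)h+\int_{\olQ}\s'(\bar u)h\dd\mu\ge0\qquad\text{for }h\in\U^{\rm ad}-\bar u .
\end{equation}
Since $q'<n/(n-1)$, \eqref{dual} and \eqref{repu} give $\int\s'(\bar u)h\dd\mathfrak m=\int_{\Sigma_N}h\psi$. Hence \eqref{mult} is \eqref{VI}.

The last assertion follows from the familiar calmness argument; compare \cite{BC}. The optimal value $v(\tau)$ is nonincreasing, and hence differentiable almost everywhere. At a point of differentiability there is $K$ with $v(\tau+e)\ge v(\tau)-Ke$ for small $e\ge0$. Let $\bar u$ be a global minimizer for this $\tau$. Let $\mathcal C$ be the set of nonnegative measures of mass at most $1$ that are supported in its contact set. For $h\in\U^{\rm ad}-\bar u$ and small $s>0$, the control $\bar u+sh$ is global and violates the state constraint by
\[
e_s\le s\max_{\mu\in\mathcal C}\int\s'(\bar u)h\dd\mu+o(s).
\]
Since $j(\bar u+sh)\ge v(\tau+e_s)\ge j(\bar u)-Ke_s$, we get $\max_{\mu\in\mathcal C}\big(j'(\bar u)h+K\int\s'(\bar u)h\dd\mu\big)\ge0$. The set $\mathcal C$ is convex and weak-$*$ compact. The minimax theorem therefore gives one $\mu\in K\mathcal C$ that satisfies \eqref{mult} for all $h$.
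\end{proof}

\section{Examples of resistivity laws}\label{s:ex}

Assume \eqref{E} throughout this section. The relation $\asymp$ refers to $s\ge1$.

\emph{Power laws.} Let $\rho(s)\asymp s^a$ with $a\ge0$. For $a\le1$ the function $\lambda$ is bounded, so every control in every $\UU_q$ is global. This covers the affine law of metals and all conductivities that lie between positive constants. For $a>1$ we have $I_1<\infty$. By Proposition~\ref{p:blow}, every sufficiently large \emph{constant} current then causes blow-up by time $T$. The same is true for exponentially growing $\rho$, since that proposition does not use \eqref{D}.

\emph{Logarithmic corrections.} Let $\rho(s)\asymp s\log^b(e+s)$ with $b>0$. Then $I_\ell<\infty$ for $\ell>1/b$, so some time-independent current blows up. For $b\le1$ this happens although $\int^\infty\sigma=\infty$. The currents used in that case are unbounded near one point, but they lie in $L^{\mathfrak p}(\Gamma_N)$ for some $\mathfrak p>n-1$. In contrast, $\rho(s)\asymp s\log\log(e^e+s)$ is superlinear and satisfies \eqref{crit}, so all controls are global.

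We do not determine the exact exponent $\ell$ for a single fixed $q$. We also leave open whether \eqref{crit} remains sufficient without \eqref{D} or \eqref{E}.

\appendix
\section{Proof of Lemma~\ref{l:ell}}

We follow the methods of Moser \cite{Mo} and Trudinger \cite{Tr}, keeping track of the mixed boundary conditions. All balls in the proof are concentric.

\emph{Step 1: local boundedness.} Given $B_r$, divide $a$ by $\sup_{B_r}a$. Then $a\le1$ on $B_r$, and $\fint a^{-n}\le C$ on $B_r$ and $B_{r/2}$. H\"older's inequality and \eqref{SP} with $s=2n/(n+1)$ give, for either of these balls $B$,
\begin{equation}\label{wSP}
\Big(\fint_B|v-v_B|^{\frac{2n}{n-1}}\Big)^{\frac{n-1}n}\le Cr^2\fint_Ba|\nabla v|^2 .
\end{equation}
The mean may be omitted if $v$ vanishes on half of $B$. It may also be omitted if $v$ vanishes on $\Gamma_D\cap B$ and the ball of half the radius meets $\Gamma_D$.

Let $h\in V$ solve the homogeneous equation for all test functions in $V$ that vanish outside $B_r$. Call a number $c$ \emph{admissible} for a ball if $c=0$ or if the ball misses $\Gamma_D$. Let $c$ be admissible for $B_r$, and let $w=\Phi(h-c)$, where $\Phi\ge0$ is convex and Lipschitz with $\Phi(0)=0$. For $k\ge0$ and cutoffs $\chi$ in $B_r$, Caccioppoli's inequality reads
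\[
\int a|\nabla(\chi(w-k)_+)|^2\le C\int(w-k)_+^2|\nabla\chi|^2 .
\]
Since the exponent in \eqref{wSP} exceeds $2$, De Giorgi's iteration gives
\begin{equation}\label{sup}
\sup_{B_{r/2}}w\le C\Big(\fint_{B_r}w^2\Big)^{1/2}.
\end{equation}
The same estimate holds on smaller balls.

Put $O(s)=\inf_c\sup_{B_s}|h-c|$, where $c$ is admissible for $B_s$. This function is nondecreasing. If $B_{r/2}$ meets $\Gamma_D$, apply \eqref{sup} and \eqref{wSP} to $|h|$ on $B_r$. Otherwise apply them to $|h-h_{B_{r/2}}|$ on $B_{r/2}$. In both cases,
\begin{equation}\label{start}
O(r/4)^2\le Cr^{2-n}\int_{B_r}a|\nabla h|^2 .
\end{equation}

\emph{Step 2: decay of the oscillation.} Let $s\le r/4$ with $O(s)>0$, and for this step normalize $a$ on $B_s$. Put $g=\pm(h-c)/O(s)$ with the optimal admissible $c$, so that $|g|\le1$ on $B_s$. For $0<\epsilon<1$ let
\[
w=\log\frac{1+\epsilon}{1+\epsilon-g_+}.
\]
Testing with $\chi^2\big((1+\epsilon-g_+)^{-1}-(1+\epsilon)^{-1}\big)$ gives $\int_{B_{s/2}}a|\nabla w|^2\le Cs^{n-2}$.

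If $B_{s/4}$ meets $\Gamma_D$, we may omit the mean in \eqref{wSP} on $B_{s/2}$ for both signs. If $B_s$ misses $\Gamma_D$, we may do so for a sign with $g\le0$ on half of $B_{s/2}$. For these signs, \eqref{sup} gives $w\le C$ on $B_{s/4}$. Letting $\epsilon\to0$, we get $g\le1-e^{-C}$ there. In either case $O(s/4)\le\gamma O(s)$ with a fixed $\gamma<1$. In the remaining case $B_{s/4}$ misses $\Gamma_D$, and we apply the argument to that ball. Thus $O(s/16)\le\gamma O(s)$ always holds.

Iteration gives $O(s)\le C(s/r)^{\delta_e}O(r/4)$ for some $\delta_e\in(0,1)$. Now return to the normalization on $B_r$. Caccioppoli's inequality and \eqref{start} yield, for $s\le r/8$,
\begin{equation}\label{decay}
\int_{B_s}a|\nabla h|^2\le Cs^{n-2}O(2s)^2\le C\Big(\frac sr\Big)^{n-2+2\delta_e}\int_{B_r}a|\nabla h|^2 .
\end{equation}
The inequality between the outer terms is invariant under multiplication of $a$ by a constant, and it is trivial for $r/8<s\le r$.

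\emph{Step 3: comparison.} Let $\tilde\varphi$ solve the inhomogeneous equation in the closed subspace of $V$ consisting of the functions that vanish outside $B_r$. Then $\int a|\nabla\tilde\varphi|^2\le C\int_{B_r}|G|^2/a$, and \eqref{decay} applies to $h=\varphi-\tilde\varphi$. With $e(s)=\int_{B_s}a|\nabla\varphi|^2$ and $K=\|a^{-1/2}G\|_{M_\delta}$, we obtain
\[
e(s)\le C(s/r)^{n-2+2\delta_e}e(r)+CK^2r^{n-2+2\delta}\qquad(0<s\le r\le R).
\]
Moreover $e(R)\le CK^2$. The iteration lemma \cite[Ch.~III, Lemma~2.1]{Gi} gives $e(s)\le CK^2s^{n-2+2\delta}$.\qed

\end{document}
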